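\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MisCov}{\mathsf{MisCov}}

\title{\bf A Short Proof of Group Coverage for\\ Parameter-Free Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-conditional online conformal prediction asks for one sequence of prediction intervals that attains a target coverage rate in each of several overlapping groups, however the data evolve. The POGO algorithm of Bharti, Pal, Teneggi, and Sulam achieves this with no learning rate. Its analysis optimizes over constant portfolios and then appeals to the regret theorem of Cover and Ordentlich, whose own proof rests on estimates for the Gamma function. We give a short, self-contained proof that needs none of these tools. The AM--GM inequality bounds the wealth of every constant portfolio from below in terms of a single standardized error. Under the prior used by POGO, the absolute value of this error has the same Cauchy law for every data stream, and only a Gaussian integral remains. The argument covers soft group memberships and growing scores, and it recovers the original guarantee with no loss in any constant.
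\end{abstract}

\section{Introduction}
\label{sec:intro}
A prediction interval is useful only if it contains the outcome as often as promised. Online conformal prediction (OCP) keeps this promise on average over time, even when the data are not exchangeable \citep{gibbs2021}. An overall average can conceal poor coverage of a subpopulation, so group-conditional OCP requires the target rate within each of $k$ prescribed groups.

\citet{bharti2026} proposed Portfolios for Online Group Conformal (POGO), which meets this requirement without a learning rate by assigning a bettor to each group. Their main theorem bounds the coverage error of every group at every finite time. It holds because the bettors cannot become rich together, while a bettor whose group is badly covered must become rich.

The first of these facts is easy, and the difficulty lies in the second. The existing proof establishes it by showing that the best constant portfolio becomes rich, and then importing the theorem of \citet{cover1996} that the bettor trails this portfolio by a factor of at most $\sqrt{\pi(T+1)}$. We show that the bettor's wealth can be estimated directly, in one chain of inequalities.

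\paragraph{Contributions.} This paper makes two contributions.
\begin{enumerate}
\item We prove the POGO coverage guarantee at full strength, starting from the definition of the algorithm. The proof uses the AM--GM and Jensen inequalities, elementary calculus, and one lemma, which follows from the subtraction formula for the tangent.
\item We show that the factor $\sqrt{\pi(T+1)}$ comes from an invariance of the Jeffreys prior and a Gaussian integral. Fractional counts need no extra care, so the horizon $T$ in this factor can be replaced by the size $T_j$ of the group, even for soft groups.
\end{enumerate}

\subsection{Related Work}
\label{sec:related}
Three lines of research bear on our proof. We describe them to assign credit; the proof does not rely on any result quoted here.

\paragraph{Online conformal prediction.} \citet{gibbs2021} obtained marginal coverage by subgradient descent. Group-conditional methods were developed by \citet{bastani2022}, \citet{ramalingam2025}, and \citet{angelopoulos2025}. \citet{liu2026} obtained parameter-free marginal coverage from Universal Portfolio \citep{cover1991}, and \citet{bharti2026} extended their method and analysis to groups. These last two papers are the closest to ours. We keep their plan of comparing upper and lower bounds on wealth, and we keep their upper bound. We also finish with the same Bernstein-type inequality for the Bernoulli Kullback--Leibler (KL) divergence \citep[Lemma~F.1]{liu2026}, which we derive in place by a textbook use of Jensen's inequality \citep[cf.][]{pollard2002}.

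\paragraph{Wealth under the Jeffreys prior.} Lower bounds for this mixture go back to \citet{krichevsky1981}. \citet{willems1995} gave an explicit bound for integer counts, and \citet{orabona2016} treated real counts. For general markets, \citet{cover1996} reduce to markets with one winning asset per round and then locate the worst case of a ratio of Gamma functions; see also \citet{orabona2019}. That worst case can be found from a convexity property of the Gamma function, as in the recent preprint \citet{designs2026}. \citet{ryu2022} work directly with the corresponding Beta function. The concavity step by which we handle soft groups appears in \citet[Lemma~B.1]{bharti2026}, and in a similar form in \citet[Proposition~1]{orabona2021}.

\paragraph{Invariance of the arcsine and Cauchy laws.} The Jeffreys prior on $(0,1)$ is the arcsine law. Lemma~\ref{lem:cauchy} is a known fact about it: it restates the invariance under rational maps studied by \citet{pitman2004}, and is an instance of the preservation of Cauchy laws by Boole-type maps \citep{pitman1967,letac1977}. Our second use of AM--GM is the standard inequality $\mathrm{KL}\le\ln(1+\chi^2)$ \citep[see][]{gibbs2002}. Our observation is that these two facts together give the required wealth bound with the required constant. We are not aware of an earlier proof that combines them in this way.

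\section{Problem Setting}
\label{sec:setting}
Fix a miscoverage level $\alpha\in(0,1)$ and $k\ge1$ groups. In round $t$, the learner receives a point prediction $\hat Y_t$ and a membership vector $\bc_t=(c_{t,1},\dots,c_{t,k})\in[0,1]^k$. It selects a radius $\tau_t\in\mathbb R$ and reports $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$, which is empty when $\tau_t<0$. The label $Y_t$ then determines the score $S_t=|Y_t-\hat Y_t|\ge0$. We call the round \emph{covered} if $S_t\le\tau_t$ and \emph{missed} otherwise. All statements below are deterministic, so the data may be chosen adversarially.

\paragraph{Group-conditional coverage.} The size of group $j$ after $T$ rounds is $T_j=\sum_{t=1}^T c_{t,j}$, which need not be an integer. When $T_j>0$, the coverage error of the group is
\begin{equation}
\MisCov_T(j)=\left|\frac1{T_j}\sum_{t=1}^T c_{t,j}\one\{S_t\le\tau_t\}-(1-\alpha)\right|.
\end{equation}

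\section{Group Coverage via Portfolio Optimization}
\label{sec:pogo}
We recall POGO \citep[Algorithm~1]{bharti2026}. For a portfolio $\lambda\in(0,1)$, define the Jeffreys prior and the betting fraction by
\[
d\mu(\lambda)=\frac{d\lambda}{\pi\sqrt{\lambda(1-\lambda)}},
\qquad
\beta(\lambda)=\frac{\lambda-\alpha}{\alpha(1-\alpha)}.
\]
For each group $j$, the algorithm tracks the bettor's wealth $W_{t,j}$ and the wealth $w_{t,j}(\lambda)$ of each constant portfolio. It starts from $W_{0,j}=1/k$ and $w_{0,j}\equiv1$, and proceeds as follows in round $t$.
\begin{enumerate}
\item For every $j$, compute
\[
\lambda_{t,j}=\frac{\int\lambda\,w_{t-1,j}(\lambda)\,d\mu(\lambda)}{\int w_{t-1,j}(\lambda)\,d\mu(\lambda)},
\qquad
\theta_{t,j}=\beta(\lambda_{t,j})\,W_{t-1,j}.
\]
\item Select $\tau_t=\langle\bm\theta_t,\bc_t\rangle$. After seeing $S_t$, set $\bg_t=[\one\{S_t\le\tau_t\}-(1-\alpha)]\,\bc_t$.
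\item For every $j$, update
\[
W_{t,j}=W_{t-1,j}\bigl(1-\beta(\lambda_{t,j})g_{t,j}\bigr),
\qquad
w_{t,j}(\lambda)=w_{t-1,j}(\lambda)\bigl(1-\beta(\lambda)g_{t,j}\bigr).
\]
\end{enumerate}
The original description writes $1-\beta(\lambda)g$ as $\lambda(1-\frac g\alpha)+(1-\lambda)(1+\frac g{1-\alpha})$, and omits the factor $1/\pi$ in $\mu$, which cancels in $\lambda_{t,j}$. Substituting the two possible values of $g_{t,j}$ gives
\begin{equation}
\label{eq:factor}
1-\beta(\lambda)g_{t,j}=1-c_{t,j}+c_{t,j}u_t(\lambda),
\qquad
u_t(\lambda)=
\begin{cases}
\lambda/\alpha&\text{if round $t$ is missed},\\
(1-\lambda)/(1-\alpha)&\text{if round $t$ is covered}.
\end{cases}
\end{equation}
Thus every $w_{t,j}$ is positive and bounded on $(0,1)$, and the algorithm is well defined.

\section{Group Coverage via AM--GM \& the Cauchy Law}
\label{sec:main}
We now state the guarantee. Inequality \eqref{eq:original} is the main theorem of \citet{bharti2026}, and \eqref{eq:sharper} is the slightly sharper form in which our proof delivers it.

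\begin{theorem}[POGO coverage guarantee]
\label{thm:main}
Run POGO at level $\alpha\in(0,1)$ on any scores $S_t\ge0$ and memberships $\bc_t\in[0,1]^k$. Fix $T\ge1$ and a group $j$ with $T_j>0$, and put
\[
L=\ln\Bigl(1+(1-\alpha)\sum_{t=1}^TS_t\Bigr)+\frac12\ln\bigl(\pi(T_j+1)\bigr)+\ln k.
\]
Then
\begin{equation}
\label{eq:sharper}
\MisCov_T(j)\le\frac1{T_j}\Bigl[\tfrac23L+\sqrt{2T_j\alpha(1-\alpha)L}\Bigr].
\end{equation}
In particular, if $S_t\le Dt^q$ for all $t$, where $D>0$ and $q\ge0$, then
\begin{equation}
\label{eq:original}
\MisCov_T(j)\le\frac1{T_j}\Bigl[U_T(k)+\sqrt{2T_j\alpha(1-\alpha)U_T(k)}\Bigr],
\end{equation}
where
\[
U_T(k)=\ln\Bigl(1+(1-\alpha)\frac{D(T+1)^{q+1}}{q+1}\Bigr)+\frac12\ln\bigl(\pi(T+1)\bigr)+\ln k.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}, and its one lemma is in Appendix~\ref{app:lemma}. The idea is to measure the distance from a portfolio $\lambda$ to the group's empirical miss rate $p$ by the standardized error
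\begin{equation}
\label{eq:z}
z_p(\lambda)=\frac{\lambda-p}{\sqrt{\lambda(1-\lambda)}}.
\end{equation}
By AM--GM, the portfolio earns at least $e^{T_j\mathrm{KL}(p\|\alpha)}(1+z_p(\lambda)^2)^{-T_j}$. The bettor's wealth is, up to the factor $1/k$, the average of the portfolios' earnings under $\mu$. Under $\mu$, the variable $|z_p|$ is distributed as the absolute value of a standard Cauchy variable, \emph{whatever the value of $p$}. There is therefore no worst case over $p$ to find.

Table~\ref{tab:compare} sets this argument beside the original one.

\begin{table}[t]
\centering
\small
\caption{\label{tab:compare}What each proof uses to pass from a bettor's wealth to the coverage error.}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Step & \citet{bharti2026} & This paper\\
\midrule
Constant portfolios & Concavity, then maximization in $\lambda$ & AM--GM, pointwise in $\lambda$\\
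Averaging over $\mu$ & Cover--Ordentlich theorem (cited) & Lemma~\ref{lem:cauchy}, Gaussian integral\\
KL to coverage error & Lemma of Liu et al.\ (cited) & Jensen, in one display\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constants.} The differences between \eqref{eq:sharper} and \eqref{eq:original} are by-products. The coefficient $2/3$ and the dependence on $\sum_tS_t$ are implicit in the original proof. For binary groups, that proof can also be made to give $T_j$ inside the logarithm, by deleting the rounds with $c_{t,j}=0$. For soft groups, deletion gives only the number of rounds with $c_{t,j}>0$, which can be far larger than $T_j$.

\paragraph{Marginal coverage.} With $k=1$ and $c_{t,1}\equiv1$, POGO is the UP-OCP algorithm of \citet{liu2026}. The same proof therefore gives their coverage bound.

\subsection{Alternative Naive Approaches}
One may ask whether a cruder estimate would suffice. The obvious candidates lose part of the theorem. Integrating only over a window of width $1/T$ around a good interior portfolio, in the manner of \citet{blum1999}, costs a factor of order $T$ rather than $\sqrt T$. Evaluating the mixture as a Beta function and applying a uniform bound $\Gamma(x+\frac12)\ge C(x/e)^x$ to both factors in its numerator also falls short. The case $x=0$ forces $C\le\sqrt\pi$, which leads asymptotically to $\sqrt{2\pi T}$ rather than $\sqrt{\pi T}$. Finally, Pinsker's inequality would replace $\alpha(1-\alpha)$ by $1/4$ and forfeit the faster rate at small $\alpha$.

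\section{Conclusion}
We gave an elementary and self-contained proof of the finite-time group coverage of POGO. It avoids the regret theorem for Universal Portfolio because the standardized error of a portfolio drawn from the Jeffreys prior has a magnitude whose law does not depend on the data. It would be interesting to know whether an equally short argument gives sharp constants for Jeffreys mixtures over three or more outcomes.

\appendix
\section{Proofs}
\label{app:proof}
\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $n=T_j$, and let $p=\frac1n\sum_{t=1}^T c_{t,j}\one\{S_t>\tau_t\}\in[0,1]$ be the miss rate of group $j$. The coverage error is $\delta=|p-\alpha|$. With the convention $0^0=1$, set
\[
f(\lambda)=\lambda^p(1-\lambda)^{1-p},
\qquad
K=\ln\frac{f(p)}{f(\alpha)},
\qquad
v=\alpha(1-\alpha).
\]

\medskip\noindent\textbf{Upper bound on the wealth.}
Since $\beta$ is affine, the definition of $\lambda_{t,i}$ gives $\int w_{t,i}\,d\mu=(1-\beta(\lambda_{t,i})g_{t,i})\int w_{t-1,i}\,d\mu$ for every group $i$. This is the recursion for $W_{t,i}$, so $kW_{t,i}=\int w_{t,i}\,d\mu>0$. The total wealth $\sum_iW_{t,i}$ starts at $1$ and changes by $-\langle\bm\theta_t,\bg_t\rangle$ in round $t$. In a covered round this change is $-\alpha\tau_t\le-\alpha S_t\le0$, and in a missed round it is $(1-\alpha)\tau_t<(1-\alpha)S_t$. Hence
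\begin{equation}
\label{eq:upper}
\int w_{T,j}\,d\mu=kW_{T,j}\le k\Bigl(1+(1-\alpha)\sum_{t=1}^TS_t\Bigr).
\end{equation}

\medskip\noindent\textbf{Lower bound on the wealth.}
The weighted AM--GM inequality gives both $1-c+cu\ge u^c$, for $c\in[0,1]$ and $u>0$, and
\[
\frac{f(p)}{f(\lambda)}
=\Bigl(\frac p\lambda\Bigr)^{p}\Bigl(\frac{1-p}{1-\lambda}\Bigr)^{1-p}
\le\frac{p^2}{\lambda}+\frac{(1-p)^2}{1-\lambda}
=1+\frac{(\lambda-p)^2}{\lambda(1-\lambda)}
=1+z_p(\lambda)^2.
\]
Applying these two bounds to the product of the factors \eqref{eq:factor}, we get, for every $\lambda\in(0,1)$,
\[
w_{T,j}(\lambda)\ge\prod_{t=1}^Tu_t(\lambda)^{c_{t,j}}
=\Bigl(\frac{f(\lambda)}{f(\alpha)}\Bigr)^{n}
\ge\frac{e^{nK}}{(1+z_p(\lambda)^2)^{n}}.
\]
By Lemma~\ref{lem:cauchy}, $|z_p|$ has density $\frac{2}{\pi(1+s^2)}$ on $(0,\infty)$ under $\mu$. Since $1+s^2\le e^{s^2}$,
\begin{equation}
\label{eq:lower}
\int w_{T,j}\,d\mu
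\ge\frac{2e^{nK}}{\pi}\int_0^\infty\frac{ds}{(1+s^2)^{n+1}}
\ge\frac{2e^{nK}}{\pi}\int_0^\infty e^{-(n+1)s^2}\,ds
=\frac{e^{nK}}{\sqrt{\pi(n+1)}}.
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $nK\le L$.

\medskip\noindent\textbf{Solving for the coverage error.}
Integrate $(\ln f)'(y)=\frac{p-y}{y(1-y)}$ along $y_r=\alpha+r(p-\alpha)$ for $0\le r<1$. The function $y(1-y)$ is $1$-Lipschitz on $[0,1]$, so
\[
K=\delta^2\int_0^1\frac{1-r}{y_r(1-y_r)}\,dr
\ge\frac{\delta^2}{2}\int_0^1\frac{2(1-r)}{v+r\delta}\,dr
\ge\frac{\delta^2}{2(v+\delta/3)}.
\]
The last step is Jensen's inequality for the density $2(1-r)$, whose mean is $1/3$. With $\sigma=\sqrt{2vL/n}$, the bound $nK\le L$ now yields $\delta^2\le\sigma^2+\frac{2L}{3n}\delta$. If $\delta>\sigma$, dividing by $\delta$ gives $\delta\le\sigma+\frac{2L}{3n}$, and if $\delta\le\sigma$ this holds trivially. This proves \eqref{eq:sharper}.

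Finally, if $S_t\le Dt^q$, then $\sum_{t=1}^TS_t\le D\int_0^{T+1}x^q\,dx=\frac{D(T+1)^{q+1}}{q+1}$. As $T_j\le T$, we have $L\le U_T(k)$, and \eqref{eq:original} follows.
\end{proof}

\section{A Useful Lemma}
\label{app:lemma}
\subsection{The law of the standardized error}
The following fact is known in an equivalent form \citep{pitman2004}. We prove it here so that the argument is complete.

\begin{lemma}
\label{lem:cauchy}
For every $p\in[0,1]$ and $s>0$, the function $z_p$ in \eqref{eq:z} satisfies $\mu\{|z_p|\le s\}=\frac2\pi\arctan s$.
\end{lemma}

\begin{proof}
Put $\lambda=\sin^2\varphi$ with $\varphi\in(0,\pi/2)$. Then $d\mu=\frac2\pi\,d\varphi$ and
\[
z_p=(1-p)\tan\varphi-p\cot\varphi.
\]
For $p\in\{0,1\}$, $|z_p|$ is $\tan\varphi$ or $\cot\varphi$, and the claim is immediate. Otherwise $z_p$ increases from $-\infty$ to $\infty$, so $\{|z_p|\le s\}$ is the interval $[\varphi_-,\varphi_+]$ whose endpoints satisfy $z_p=\pm s$. Both $\tan\varphi_+$ and $-\tan\varphi_-$ solve $(1-p)x-p/x=s$. They are therefore the two roots of $(1-p)x^2-sx-p$, with sum $s/(1-p)$ and product $-p/(1-p)$. It follows that
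\[
\tan(\varphi_+-\varphi_-)
=\frac{\tan\varphi_+-\tan\varphi_-}{1+\tan\varphi_+\tan\varphi_-}
=\frac{s/(1-p)}{1+p/(1-p)}=s.
\]
Since $0<\varphi_+-\varphi_-<\pi/2$, the interval has length $\arctan s$.
\end{proof}

\end{document}
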